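# A Primal-Lower-Nice Function That Is Nowhere Convexly Composite

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, on a separable Banach space, a locally Lipschitz semiconvex (hence primal-lower-nice) function whose uniform distance to the convexly composite functions is at least $r^2/32$ on every ball of radius $r\le1$. The inner mappings are only required to be continuously Fréchet differentiable, no qualification condition is imposed, and the order $r^2$ is optimal. We use the construction to delimit the theorem of Combari, Poliquin and Thibault on the convergence of subdifferentials. That theorem covers every uniformly convergent, equi-Lipschitz, equi-semiconvex sequence on a bounded open convex set when the dual space is separable, but not on $C[0,1]\times\ell^1$.

## Introduction

For convex functions, Attouch's Theorem [1] and its extension by Attouch and Beer [2] tie the convergence of functions to the graph convergence of their subdifferentials. Two nonconvex theories have grown out of these results. The first concerns primal-lower-nice functions, and was developed by Poliquin [14] in finite dimensions and by Levy, Poliquin and Thibault [12] in Hilbert spaces. The second, due to Combari, Poliquin and Thibault [5], is valid in every Banach space. It assumes that the functions are given as $f\circ F$, with $f$ convex and $F$ of class $C^1$.

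A qualified composition with a $C^2$ inner mapping is primal-lower-nice [4]. Since [5] permits any outer space and asks only for $C^1$ inner mappings, one may hope that its theorem can be carried over to primal-lower-nice functions, either by representing them as compositions or by approximating them uniformly with compositions. The simplest test is the subclass of locally Lipschitz semiconvex functions. On a Hilbert space these are convex up to a quadratic term. On superreflexive spaces, Duda and Zajíček [9] represented them as suprema of smooth functions; theirs is the closest earlier work known to us.

We show that in general separable Banach spaces both representation and uniform approximation fail. We construct a semiconvex function $g$ such that, for every $z$ and every $r\le1$, each $C^1$ minorant of $g$ on $B(z,r)$ lies at least $r^2/16$ below $g$ at $z$. Affine minorants already come within a constant times $r^2$. Thus smooth minorants do no better than affine ones, up to a constant, and convexly composite approximations do no better than convex ones.

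The absence of smooth bump functions is an ingredient, but does not by itself give such an example. It shows that $-\|\cdot\|^2$ is not convexly composite near the origin of $\ell^1$. (In particular, the representation of all lower semicontinuous functions recalled in [5] from [15] cannot be understood with $C^1$ inner mappings.) That function, however, has concave corners and is not primal-lower-nice. Our function has no such corners. The obstruction appears only after minimizing it in one group of variables.

Section 1 contains definitions and a consequence of the absence of bump functions. The example is built in Section 2. In Section 3 we compare the reach of the theorem of [5] in spaces with separable dual and in $C[0,1]\times\ell^1$, and we bound from below the distance from the subdifferential of any convexly composite function to $\partial g$. Section 4 rules out qualified representations for a semiconvex function on $C[0,1]\times\ell^1$ and, with any superlinear modulus of semiconvexity, for a function on $\ell^1$.

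## 1 Preliminaries

All spaces are real. We write $B(x,r)$ for an open ball, $\mathrm B_X$ for the closed unit ball of $X$, and $\partial$ for the Clarke subdifferential. Class $C^1$ always means continuously Fréchet differentiable on an open set.

Let $\Omega\subset X$ be open and convex, and let $c>0$. A locally bounded function $h\colon\Omega\to\mathbb R$ is *$c$-semiconvex* if $s\mapsto h(x+sd)+cs^2\|d\|^2$ is convex on its interval of definition for all $x$ and $d$. By convexity on lines, a bound for $|h|$ on $B(x,2R)$ gives a Lipschitz constant on $B(x,R)$ that depends only on that bound, $R$ and $c$. Moreover,

$$x^*\in\partial h(x)\iff h(u)\ge h(x)+\langle x^*,u-x\rangle-c\|u-x\|^2\quad\text{for all }u\in\Omega.\tag{1.1}$$

The implication from right to left is immediate. For the converse, put $d=u-x$ and let $x'\to x$, $s\downarrow0$ in
$$s^{-1}\big(h(x'+sd)-h(x')\big)\le h(x'+d)-h(x')+c\|d\|^2 .$$
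The primal-lower-nice property asks for the inequality in (1.1) only locally, and lets $c$ grow linearly with $\|x^*\|$. Hence semiconvex functions are primal-lower-nice at every point.

Following [5], a function is *convexly composite* over $\Omega$ if it equals $f\circ F$ there, where $Y$ is a Banach space, $f\colon Y\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $F\colon\Omega\to Y$ is $C^1$. The representation is *qualified* if
$$\mathbb R_+\big(\operatorname{dom}f-F(x)\big)-\nabla F(x)X=Y$$
at each point $x$ of the domain. This is automatic for finite $f$. It is *subdifferentially qualified* if $\partial(f\circ F)(x)=\nabla F(x)^*\partial f(F(x))$ at each such point, which is a weaker requirement [4].

Since $f$ is the supremum of its continuous affine minorants, *every convexly composite function is a pointwise supremum of $C^1$ functions*. If the function is locally Lipschitz and the representation is subdifferentially qualified, then $\partial f(F(x))\ne\emptyset$, so the supremum is attained at every point.

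**Theorem 1.1 (Combari, Poliquin and Thibault [5, Theorem 2.3])** *Let $h_n=f_n\circ F_n$ and $h=f\circ F$ be convexly composite over $\Omega$, with a common space $Y$. Assume that:*

*(H1) $f_n$ slice converges to $f$;*

*(H2) for each $x\in\Omega$, $F_n(x)\to F(x)$, and $\|\nabla F_n(u)-\nabla F(x)\|\to0$ as $n\to\infty$ and $u\to x$;*

*(H3) for each $x\in\Omega\cap\operatorname{dom}h$ there are $r,s>0$ such that*
$$s\mathrm B_Y\subset\big(\{f_n\le r+h(x)\}-F(x)\big)-\nabla F(x)(r\mathrm B_X)$$
*for all large $n$, and also with $f$ in place of $f_n$.*

*Then $h_n$ strongly epi-converges to $h$ over $\Omega$. Over $\Omega\cap\operatorname{dom}h$, the graphs of $\partial h_n$ converge to that of $\partial h$ in the sequential Painlevé-Kuratowski sense, for both the norm $\times$ norm and the norm $\times$ weak-star topologies.*

We shall need only one fact about slice convergence: it is implied by uniform convergence on $Y$. The next theorem is classical.

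**Theorem 1.2 (see [8, Chapter II])** *A Banach space with separable dual has an equivalent norm that is $C^1$ away from the origin. On a separable Banach space with nonseparable dual, every $C^1$ function with bounded support is zero.*

Let $K=\{-1,1\}^{\mathbb N}$ be the Cantor set and let $E=C(K)$. By Milutin's theorem $E$ is isomorphic to $C[0,1]$. With the maximum norm, $E^m$ is isometric to $E$. Fix a dense sequence $(t_i)$ in $K$ and put
$$[a,w]:=\sum_i a(t_i)w_i\qquad(a\in E,\ w\in\ell^1),$$
so that $|[a,w]|\le\|a\|\,\|w\|$. All our negative results rest on the following proposition.

**Proposition 1.3** *Let $Z$ be $E$ or $\ell^1$. Let $A\colon\mathrm B_Z\to E$ satisfy $A(0)=0$, and $\max_K A(u)=1$ whenever $\|u\|=1$. Let $\rho>0$, and let $\psi$ be $C^1$ on a neighborhood of $D:=\mathrm B_Z\times\rho\mathrm B_{\ell^1}$, with*
$$\|\nabla_w\psi(u,w)-\nabla_w\psi(0,0)\|\le1/8\quad\text{on }D.$$
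*Then some $(u,w)\in D$ satisfies*
$$\psi(u,w)+[A(u),w]\ge\psi(0,0)+\rho/8.$$

**Proof** Put $w^*=\nabla_w\psi(0,0)$. If $\|w^*\|>1/4$, choose $w$ with $\|w\|=\rho$ and $\langle w^*,w\rangle\ge\rho/4$. Then $\psi(0,w)\ge\psi(0,0)+\rho/8$, and $(0,w)$ is the required point.

Suppose that $\|w^*\|\le1/4$, so that $\|\nabla_w\psi\|\le3/8$ on $D$. We claim that some $u$ with $\|u\|=1$ satisfies
$$\psi(u,0)>\psi(0,0)-\rho/8.$$
Otherwise, take a smooth $\theta\colon\mathbb R\to\mathbb R$ that equals $1$ at $\psi(0,0)$ and vanishes below $\psi(0,0)-\rho/16$. The function $\theta(\psi(\cdot,0))$ vanishes near each point of the unit sphere. Extending it by zero outside $\mathrm B_Z$ contradicts Theorem 1.2.

For this $u$ choose $i$ with $A(u)(t_i)>7/8$, and let $w$ be $\rho$ times the $i$th unit vector. Then
$$\psi(u,w)+[A(u),w]>\psi(0,0)-\frac\rho8-\frac{3\rho}8+\frac{7\rho}8,$$
which completes the proof. ■

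## 2 Main Result

The example is a sum of blocks, whose properties are given in two propositions. Fix $C^\infty$ functions $\chi,\beta\colon\mathbb R\to[0,1]$ such that

- $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$;
- $\beta=1$ on $[1/3,2/3]$ and $\beta=0$ outside $(0,1)$.

Let $M\ge1$ bound the absolute values of their first and second derivatives, and put $c:=8M^2$.

For an integer $m\ge2$, give $X_m:=E^m\times\ell^1$ the norm $(\|y\|^2+\|w\|^2)^{1/2}$. For $y=(y_1,\dots,y_m)\in E^m$ define $a(y)\in E$ and $V(y)\in[0,1]$ by
$$a(y)(t):=\frac1m\sum_{j=1}^m\chi\big(my_j(t)\big),\qquad V(y):=\max_{t\in K}\ \max_{i<j}\ \beta\big(my_i(t)\big)\beta\big(my_j(t)\big).$$
The block is the function $g_m:=\max\{p,q\}$, where
$$p(y,w):=-[a(y),w],\qquad q(y,w):=2\|w\|+m^{-2}\big(4V(y)-3\big).\tag{2.1}$$

The idea is as follows. In the maximum norm the cube $[0,1/m]^m$ has diameter $1/m$, but an edge path between opposite vertices has length at least $1$. So $a$ can climb from $0$ to $1$ with bounded derivative near the edges, and $q$ hides $p$ away from them. This use of a long path in a small set is reminiscent of Whitney's example [18].

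**Proposition 2.1** *The function $g_m$ is $c$-semiconvex. It is $2$-Lipschitz in $w$ and $(8M/m)$-Lipschitz in $y$, and*
$$-\|w\|\le g_m(y,w)\le2\|w\|+4M^2\|y\|^2.\tag{2.2}$$
*It is the composition of a continuous convex function with a $C^\infty$ mapping.*

**Proof** Since $0\le a\le1$, we have $|p|\le\|w\|$. Since $\beta(\tau)\le M|\tau|$, we have $V(y)\le M^2m^2\|y\|^2$. These give (2.2). From $|p|\le\|w\|$ we also obtain
$$p(y,w)\ge q(y,w)\ \Longrightarrow\ \|w\|+4m^{-2}V(y)\le3m^{-2}.\tag{2.3}$$
The Lipschitz bound in $w$ is clear. In $y$, the function $q$ is $(8M/m)$-Lipschitz. If $\|w\|>3m^{-2}$ then $g_m(\cdot,w)=q(\cdot,w)$, and otherwise $p(\cdot,w)$ is $(3M/m)$-Lipschitz. This gives the bound in $y$.

Now restrict all functions to a line with parameter $s$ and direction $d=(\eta,\zeta)$. Each function $4m^{-2}\beta(my_i(t))\beta(my_j(t))$ has second derivative at most $16M^2\|\eta\|^2$ in absolute value. Hence $q+cs^2\|d\|^2$ is a supremum of convex functions, and is convex.

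Near a parameter value at which $p<q$, we have $g_m=q$. Near a value at which $p\ge q$, (2.3) gives $V(y)<1$ and $\|w\|<4m^{-2}$. The first inequality implies that, for each $t$, at most one of the numbers $my_j(t)$ lies in $[1/3,2/3]$. Since $\chi'$ and $\chi''$ vanish outside that interval,
$$\Big\|\frac{da}{ds}\Big\|\le M\|\eta\|,\qquad\Big\|\frac{d^2a}{ds^2}\Big\|\le Mm\|\eta\|^2.$$
Consequently
$$\Big|\frac{d^2p}{ds^2}\Big|\le2M\|\eta\|\,\|\zeta\|+\frac{4M}m\|\eta\|^2\le3M\|d\|^2,$$
and $p+cs^2\|d\|^2$ is convex near that value. Thus $g_m+cs^2\|d\|^2$ is locally convex on the line, and therefore convex.

Finally, $g_m=f\circ F$, where $F$ takes values in $\mathbb R\times\ell^1\times E^{m(m-1)/2}$ and
$$F(y,w)=\Big(p(y,w),\,w,\,\big(\beta(my_i)\beta(my_j)\big)_{i<j}\Big),\qquad f(\alpha,w,b)=\max\big\{\alpha,\ 2\|w\|+m^{-2}(4\|b\|-3)\big\}.$$
The mapping $F$ is $C^\infty$, because composition with a smooth real function is a $C^\infty$ mapping of $C(K)$ into itself. ■

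Let $Q_m:=\{(y,w)\in X_m:\|y\|\le1/m,\ \|w\|\le m^{-2}\}$. Note that $Q_m\subset B(0,2/m)$ and $g_m(0)=0$.

**Proposition 2.2** *Let $\varphi$ be $C^1$ on a neighborhood of $Q_m$, with $\|\nabla_w\varphi(x)-\nabla_w\varphi(0)\|\le1/8$ for $x\in Q_m$. Then some $d\in Q_m$ satisfies*
$$g_m(d)-\varphi(d)\le-\varphi(0)-\frac1{8m^2}.$$

**Proof** Define a $C^\infty$ mapping $\Gamma\colon E\to E^m$ by
$$\Gamma(u)_j(t):=\frac1m\,\chi\big(mu(t)^2-j+1\big),\qquad j=1,\dots,m.$$
Then $\Gamma(0)=0$ and $\|\Gamma(u)\|\le1/m$. For fixed $t$ the arguments of $\chi$ differ by integers, so all but at most one of the numbers $m\Gamma(u)_j(t)$ belong to $\{0,1\}$. Hence $V(\Gamma(u))=0$.

Put $A=a\circ\Gamma$. For $\|w\|\le m^{-2}$ we have $q(\Gamma(u),w)=2\|w\|-3m^{-2}\le-\|w\|$, and so
$$g_m(\Gamma(u),w)=-[A(u),w].$$
Clearly $A(0)=0$. If $\|u\|=1$, there is $t$ with $u(t)^2=1$. At this $t$ every $m\Gamma(u)_j(t)$ equals $1$, and so $A(u)(t)=1$.

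Apply Proposition 1.3 with $Z=E$, $\rho=m^{-2}$ and $\psi(u,w)=\varphi(\Gamma(u),w)$, and take $d=(\Gamma(u),w)$. ■

Let $(m_k)_{k\ge1}$ be a sequence of integers $m\ge2$ in which each such integer occurs infinitely often. Let $\mathcal X$ be the space of sequences $z=(z_k)$, with $z_k=(y_k,w_k)\in X_{m_k}$, for which
$$\|z\|^2:=\sum_k\|y_k\|^2+\Big(\sum_k\|w_k\|\Big)^2<\infty.$$
It is a separable Banach space, isomorphic to $\ell^2(C[0,1])\times\ell^1$. Define
$$g(z):=\sum_kg_{m_k}(z_k).$$

**Theorem 2.3** *The function $g\colon\mathcal X\to\mathbb R$ is $c$-semiconvex and Lipschitz on bounded sets. For every $z\in\mathcal X$ and $0<r\le1$ the following hold.*

*(i) If $\varphi$ is $C^1$ on $B(z,r)$ and $\varphi\le g$ there, then $\varphi(z)\le g(z)-r^2/16$.*

*(ii) If $h$ is convexly composite over $B(z,r)$, qualified or not, then $\sup_{B(z,r)}|g-h|\ge r^2/32$.*

*(iii) Some continuous convex function $h$ satisfies $\sup_{B(z,r)}|g-h|\le2cr^2$.*

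**Proof** By (2.2) the series converges absolutely and $g$ is bounded on bounded sets. Since $\sum_k\|d_k\|^2\le\|d\|^2$ for $d\in\mathcal X$, Proposition 2.1 shows that $g$ is $c$-semiconvex. It is therefore Lipschitz on bounded sets.

(i) We may assume that $z$ has finitely many nonzero blocks. Indeed, such points $z'$ are dense, and the general case follows by using the balls $B(z',r-\|z'-z\|)$ and letting $z'\to z$.

Put $U=B(z,r)$. For $x\in U$ let $\mu(x)$ be the least integer $m\ge2$ such that
$$B(x,2/m)\subset U\quad\text{and}\quad\|\nabla\varphi(u)-\nabla\varphi(x)\|\le1/8\ \text{ for all }u\in B(x,2/m).$$
By continuity of $\nabla\varphi$, the function $\mu$ is finite and locally bounded on $U$.

Suppose that $(g-\varphi)(z)<r^2/16$. Starting from $z^0=z$, we construct points $z^n\in U$ with finitely many nonzero blocks. Given $z^n$, put $\mu_n=\mu(z^n)$. Choose an index $k$, not used at an earlier step, with $m_k=\mu_n$ and $z^n_k=0$. For $d$ in the $k$th block we have $g(z^n+d)=g(z^n)+g_{\mu_n}(d)$. Proposition 2.2, applied to $\varphi(z^n+\cdot)$ on that block, gives $d^n\in Q_{\mu_n}$ such that $z^{n+1}:=z^n+d^n$ lies in $U$ and
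$$(g-\varphi)(z^{n+1})\le(g-\varphi)(z^n)-\frac1{8\mu_n^2}.$$
Since $g-\varphi\ge0$ on $U$, it follows that
$$S:=\sum_n\mu_n^{-2}\le8(g-\varphi)(z)<r^2/2.\tag{2.4}$$
The vectors $d^n$ lie in distinct blocks. Hence $\sum_nd^n$ converges, and the square of its norm is at most $S+S^2<r^2$. Thus $z^n$ converges to a point of $U$. As $\mu$ is locally bounded, the sequence $(\mu_n)$ is bounded. This contradicts (2.4).

(ii) Suppose that $|g-h|\le\varepsilon$ on $U$. For each $C^1$ minorant $\varphi$ of $h$, assertion (i) applies to $\varphi-\varepsilon$. Taking the supremum over $\varphi$ gives
$$g(z)-\varepsilon\le h(z)\le g(z)+\varepsilon-r^2/16.$$

(iii) Let $h_0$ be the supremum of the affine functions $g(x)+\langle x^*,\cdot-x\rangle$ over $x\in U$ and $x^*\in\partial g(x)$. It is convex and Lipschitz, and (1.1) gives $g\le h_0\le g+4cr^2$ on $U$. Take $h=h_0-2cr^2$. ■

**Remarks** (1) The iteration in (i) plays the role of the variational principle of Borwein and Preiss [3].

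(2) The meaning of $C^1$ matters. Being separable, $\mathcal X$ has an equivalent Gâteaux differentiable norm $|\cdot|\ge\|\cdot\|$. For $z^*\in\partial g(z)$, the function $g(z)+\langle z^*,\cdot-z\rangle-c|\cdot-z|^2$ is a minorant of $g$ that touches it at $z$. This minorant is Gâteaux differentiable everywhere and strictly Fréchet differentiable at $z$.

## 3 Applications to the Convergence of Subdifferentials

We first show that Theorem 1.1 does reach semiconvex functions when the dual is separable. The locally finite families in the proof adapt a construction of Fry [10].

**Proposition 3.1** *Let $X^*$ be separable and let $\Omega\subset X$ be bounded, open and convex. Let $h_n$ and $h$ be $L$-Lipschitz and $\gamma$-semiconvex on $\Omega$, with $h_n\to h$ uniformly. Then there are representations $h_n=f_n\circ F$ and $h=f\circ F$ over $\Omega$ that satisfy (H1)–(H3).*

**Proof** After changing $L$ and $\gamma$, we may assume that the norm is $C^1$ away from the origin and that $\operatorname{diam}\Omega\le1$. Let $(x_j)_{j\ge1}$ be dense in $X$. Let $\theta\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $k\ge0$ put
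$$\psi_{k,j}(u):=\theta\big(2^k\|u-x_j\|\big)\ \theta\bigg(2\Big(\sum_{i<j}\theta\big(2^{k+1}\|u-x_i\|\big)^j\Big)^{1/j}\bigg).$$
These functions are $C^1$. They are $C2^k$-Lipschitz with $C$ independent of $j$ and $k$, because the $\ell^j$ norm on $\mathbb R^{j-1}$ is at most twice the maximum norm. On $B(x_i,2^{-k-1})$ all $\psi_{k,j}$ with $j>i$ vanish, so the family is locally finite for each $k$. It follows that
$$F(u):=\Big(u,\ \big(2^{-3k/2}\psi_{k,j}(u)\big)_{k,j}\Big)$$
defines a $C^1$ mapping into $Y:=X\times c_0$.

Fix $x\in\Omega$ and $x^*\in\partial h(x)$. Let $j(k)$ be the first $j$ with $\|x-x_j\|<2^{-k}$. Then $\psi_{k,j(k)}(x)=1$, while $\psi_{k,j(k)}(u)=0$ whenever $\|u-x\|\ge3\cdot2^{-k}$. Define $\lambda\in Y^*$ by
$$\langle\lambda,(u,\alpha)\rangle:=\langle x^*,u\rangle+36\gamma\sum_k2^{-k/2}\alpha_{k,j(k)}.$$
Its norm is at most a number $R$ that depends only on $L$ and $\gamma$. For $u\in\Omega\setminus\{x\}$, the least $k$ with $3\cdot2^{-k}\le\|u-x\|$ satisfies $36\cdot4^{-k}\ge\|u-x\|^2$. Therefore, by (1.1),
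$$\langle\lambda,F(u)-F(x)\rangle\le\langle x^*,u-x\rangle-\gamma\|u-x\|^2\le h(u)-h(x).\tag{3.1}$$
For $e\in Y$ put
$$f(e):=\sup_{\|\lambda\|\le R}\ \inf_{u\in\Omega}\big(h(u)+\langle\lambda,e-F(u)\rangle\big),$$
and define $f_n$ from $h_n$ in the same way. These functions are convex and $R$-Lipschitz. Taking $u=x$ gives $f(F(x))\le h(x)$, and (3.1) gives equality. Likewise $f_n\circ F=h_n$.

Since $\sup_Y|f_n-f|\le\sup_\Omega|h_n-h|$, (H1) holds, and (H3) holds with $s=1$ and $r=R+1$. Condition (H2) holds because $F_n=F$. ■

This fails on $E\times\ell^1$, even when every term of the sequence is a qualified composition and the limit is convex. We regard each block $g_n$, $n\ge2$, as a function on $E\times\ell^1$, by means of a linear isometry between $E^n$ and $E$.

**Theorem 3.2** *The functions $g_n$ on $E\times\ell^1$ are qualified convexly composite, equi-Lipschitz and $c$-semiconvex. They converge uniformly to $g_\infty(y,w):=2\|w\|$, and all the conclusions of Theorem 1.1 hold for them. However, over no neighborhood of the origin are there representations $g_n=f_n\circ F_n$ and $g_\infty=f\circ F$ that satisfy (H2) and (H3).*

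**Proof** The first assertion is contained in Proposition 2.1. From (2.1) we get $|g_n-g_\infty|\le\varepsilon_n:=3n^{-2}$, which also gives epi-convergence.

Graph convergence follows from a standard argument; compare [5], [7] and [11]. Let $x^*\in\partial g_\infty(x)$. By (1.1), $x$ minimizes $g_n-\langle x^*,\cdot\rangle+c\|\cdot-x\|^2$ to within $2\varepsilon_n$. Ekeland's principle and the sum rule give $(x_n,x_n^*)\in\operatorname{gph}\partial g_n$ with
$$\|x_n-x\|\le\sqrt{2\varepsilon_n},\qquad\|x_n^*-x^*\|\le(2c+1)\sqrt{2\varepsilon_n}.$$
The inclusion for norm $\times$ weak-star upper limits follows by passing to the limit in (1.1).

Suppose now that representations satisfying (H2) and (H3) exist. Since $f_n(F_n(0))=0$, there is $\lambda_n\in Y^*$ with
$$f_n(e)\ge\langle\lambda_n,e-F_n(0)\rangle-n^{-3}\quad\text{for all }e\in Y.\tag{3.2}$$
We claim that $(\lambda_n)$ is bounded. Take $r$ and $s$ from (H3) at the origin. By (H2) there is $\delta\in(0,1/4]$ such that, for large $n$,
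$$\|F_n(0)-F(0)\|\le\frac s4,\qquad\|\nabla F_n(x)-\nabla F(0)\|\le\frac s{4r}\quad\text{for }\|x\|\le\delta.$$
For $e\in\mathrm B_Y$, (H3) gives $se=e'-F(0)+r\nabla F(0)b$ with $f_n(e')\le r$ and $\|b\|\le1$. Thus
$$se=\big(e'-F_n(0)\big)+\frac r\delta\big(F_n(\delta b)-F_n(0)\big)+e'',\qquad\|e''\|\le s/2.$$
Apply $\lambda_n$, use (3.2) and $g_n(\delta b)\le1$, and take the supremum over $e$. This gives
$$s\|\lambda_n\|\le r+1+\frac{2r}\delta+\frac s2\|\lambda_n\|,$$
which proves the claim.

By (3.2), $\varphi_n:=\langle\lambda_n,F_n(\cdot)-F_n(0)\rangle-n^{-3}$ is a $C^1$ minorant of $g_n$ near the origin. The sets $Q_n$ shrink to the origin, so the claim and (H2) show that $\varphi_n$ satisfies the hypothesis of Proposition 2.2 for large $n$. We obtain $0\le n^{-3}-n^{-2}/8$, which is false for $n>8$. ■

We return to the function $g$ of Theorem 2.3. Its subdifferential cannot be approximated uniformly by those of convexly composite functions. We use the maximum norm on $\mathcal X\times\mathcal X^*$.

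**Theorem 3.3** *Let $z\in\mathcal X$ and $0<r\le1$, and let $L\ge1$ be a Lipschitz constant of $g$ on $B(z,3)$. Let $h$ be convexly composite over $U=B(z,r)$ and finite somewhere in $U$. Suppose that every $(x,x^*)\in\operatorname{gph}\partial h$ with $x\in U$ lies within $\delta$ of a point of $\operatorname{gph}\partial g$. Then*
$$\delta\ge\frac{r^3}{12288\,L(L+c)}.$$

**Proof** We may assume that $\delta\le1$. The subgradients of $h$ over $U$ are then bounded by $L+1$. A lower semicontinuous function on an open convex set, finite somewhere and with bounded Clarke subgradients, is finite and Lipschitz there [17]. Hence $h$ is Lipschitz on $U$.

Let $\|d\|=1$, $0<s\le1$, $x\in U$ and $x^*\in\partial h(x)$. Applying (1.1) at a nearby point of $\operatorname{gph}\partial g$, we get
$$\langle x^*,d\rangle\le\frac{g(x+sd)-g(x)}s+cs+\frac{3L\delta}s.$$
The right side therefore bounds the Clarke derivative of $h$ at $x$ in the direction $d$. Integrate along a segment $[x_0,x_1]\subset U$ of direction $d$ and length at most $r$. The difference quotients integrate to
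$$\frac1s\int_0^s\big(g(x_1+\sigma d)-g(x_0+\sigma d)\big)\,d\sigma\le g(x_1)-g(x_0)+Ls,$$
and so
$$h(x_1)-h(x_0)\le g(x_1)-g(x_0)+(L+c)s+3Lr\delta/s.$$
Taking $z$ as either endpoint shows that $h-h(z)+g(z)$ is within $(L+c)s+3Lr\delta/s$ of $g$ on $U$. By Theorem 2.3(ii) this number is at least $r^2/32$. The choice $s=r^2/(64(L+c))$ gives the result. ■

**Remark** Uniformity is needed in Theorem 3.3, since $\operatorname{gph}\partial g$ is a Painlevé-Kuratowski limit of such graphs. To see this, put
$$G_n(z):=\sum_{k\le n}g_{m_k}(z_k)+2\sum_{k>n}\|w_k\|.$$
These functions are qualified convexly composite, $c$-semiconvex and equi-Lipschitz on bounded sets. They converge pointwise to $g$, so (1.1) gives the inclusion for norm $\times$ weak-star upper limits.

Conversely, let $z^*=(y_k^*,w_k^*)_k\in\partial g(z)$. Then $\sum_k\|y_k^*\|^2<\infty$. By (1.1), $(y_k^*,w_k^*)\in\partial g_{m_k}(z_k)$, and hence $\|w_k^*\|\le2$. Replace $z_k$ and $y_k^*$ by zero for $k>n$. Summing (1.1) over the first $n$ blocks and using $\|w_k^*\|\le2$ on the others shows that the resulting pair lies in $\operatorname{gph}\partial G_n$. It converges in norm to $(z,z^*)$. Thus the conclusions of Theorem 1.1 can hold for qualified compositions whose limit is nowhere convexly composite.

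## 4 Applications to Classical Spaces

Smaller spaces suffice if one wishes to exclude only subdifferentially qualified representations. By Section 1, it is enough to find a dense set of points at which no local $C^1$ minorant touches the function.

**Theorem 4.1** *On $C[0,1]\times\ell^1$ there is a Lipschitz semiconvex function that has no subdifferentially qualified convexly composite representation over any nonempty open set.*

**Proof** The product of the $c_0$-sum of the spaces $E^{4^k}$, $k\ge1$, with the $\ell^1$-sum of copies of $\ell^1$ is isomorphic to $C[0,1]\times\ell^1$. On this product define
$$G(z):=\sum_kg_{4^k}(2^{-k}y_k,w_k).$$
By Proposition 2.1, $G$ is Lipschitz. It is semiconvex because
$$\sum_k\big(4^{-k}\|\eta_k\|^2+\|\zeta_k\|^2\big)\le\sup_k\|\eta_k\|^2+\Big(\sum_k\|\zeta_k\|\Big)^2.$$
Let $z$ have finitely many nonzero blocks, and suppose that a $C^1$ function $\varphi$ satisfies $\varphi\le G$ near $z$ and $\varphi(z)=G(z)$. For $(y,w)\in Q_{4^k}$, the vector $(2^ky,w)$ placed in the $k$th block has norm at most $2^{1-k}$. So for large $k$, Proposition 2.2 applies to $(y,w)\mapsto\varphi(z+(2^ky,w))$. It yields a point near $z$ at which $G<\varphi$, a contradiction. ■

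Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(\tau)\to0$ as $\tau\downarrow0$. A function $h$ is *semiconvex with modulus $\omega$* if
$$h\big((1-\alpha)x+\alpha u\big)\le(1-\alpha)h(x)+\alpha h(u)+\alpha(1-\alpha)\|u-x\|\,\omega(\|u-x\|)$$
for all $x,u$ and $\alpha\in[0,1]$. Such functions are approximately convex in the sense of [13]. In finite dimensions, locally Lipschitz approximately convex functions are lower-$C^1$ [6], [16], and so locally have qualified representations. On $\ell^1$ this fails for every superlinear modulus.

**Theorem 4.2** *Suppose also that $\omega(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Then on $\ell^1$ there is a Lipschitz function, semiconvex with modulus $\omega$, that has no subdifferentially qualified convexly composite representation over any nonempty open set.*

**Proof** For $u\in\ell^1$ and $t\in K$ put $A(u)(t):=\chi\big((\sum_it(i)u_i)^2\big)$. Then $A$ satisfies the hypotheses of Proposition 1.3. Let $N\ge1$ bound the absolute values of the first two derivatives of $\tau\mapsto\chi(\tau^2)$. Choose $\rho_k\in(0,1/k]$ so that $\omega(\tau)\ge6Nk\tau$ for $\tau\le\rho_k$. On $\ell^1\times\ell^1$, with the sum norm, define
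$$H_k(y,w):=\max\big\{-[A(ky),w],\ 2\|w\|-3\rho_k\big\}.$$
The first entry attains the maximum whenever $\|w\|\le\rho_k$, and can attain it only when $\|w\|\le3\rho_k$.

The function $H_k$ is convex and $2$-Lipschitz in $w$, and $3Nk\rho_k$-Lipschitz in $y$. For two points $x,u$ and $\alpha\in[0,1]$, use convexity in $w$ at the intermediate value of $y$, and then move $y$ to its two end values. This bounds the excess in the convexity inequality by $6Nk\rho_k\,\alpha(1-\alpha)\|u-x\|$.

Where $\|w\|<4\rho_k$, the second derivative of the first entry in a direction $d$ is at most $4Nk\|d\|^2$ in absolute value. As in Proposition 2.1, it follows that $H_k$ is $2Nk$-semiconvex. Combining the two estimates, $H_k$ has the modulus $6Nk\min\{\tau,\rho_k\}$, which is at most $\omega(\tau)$.

On the $\ell^1$-sum of these spaces, which is isometric to $\ell^1$, put $H(z):=\sum_kH_k(z_k)$. Each $H_k$ vanishes at the origin and is $3N$-Lipschitz, so $H$ is Lipschitz. It has the modulus $\omega$, because $\sum_k\|d_k\|\,\omega(\|d_k\|)\le\|d\|\,\omega(\|d\|)$.

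Let $z$ have finitely many nonzero blocks, and suppose that a local $C^1$ minorant $\varphi$ touches $H$ at $z$. For large $k$, Proposition 1.3 applies with $Z=\ell^1$ and $\rho=\rho_k$ to $\psi(u,w):=\varphi(z+(u/k,w))$, the increment being placed in the $k$th block. It yields a point near $z$ at which $\varphi\ge H+\rho_k/8$, a contradiction. ■

**Remark** We do not know whether Theorem 4.2 holds with a linear modulus, or whether a function with the properties of Theorem 2.3 exists on $\ell^1$ or on $C[0,1]$.
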